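# Score functions that admit maximal ordered partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the continuous scores of two additive statistics for which sorting by the ratio $x/y$ always yields an optimal partition into exactly $T$ nonempty blocks. The answer is the same for every number of records $n>T\ge2$. For convex scores we then allow an arbitrary fixed ordering of the records, and determine exactly when some ordering works for all $n$ and $T$. We also show that for $x^\gamma/y$ on the positive quadrant, with $\gamma>0$ and $\gamma\neq2$, no fixed ordering works for any $n>T\geq 2$.

---

Fix a nonempty open interval $I\subseteq\mathbf R$, and let
$$C=\{(x,y): y>0,\ x/y\in I\}.$$
Thus $I=\mathbf R$ gives the upper half-plane and $I=(0,\infty)$ gives the positive quadrant. A *record* is a point $z=(x,y)\in C$, and $r(z)=x/y$ is its *ratio*. A *ray* is a set $\{tz:t>0\}$ with $z\in C$. Vectors are identified with linear forms.

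**Definition 1.** A *priority* is a total order $\prec$ on $C$. It is *standard* if $r(z)<r(z')$ implies $z\prec z'$.

Any function $G$ on $C$, with a fixed rule for ties, defines a priority. No regularity is assumed.

**Definition 2.** A *score* is a continuous function $F:C\to\mathbf R$. Monotonicity in $x$ is not required.

Given records $z_1,\dots,z_n$, with repetitions allowed, and an integer $2\le T<n$, consider the problem
$$\max_{\{P_1,\dots,P_T\}}\ \sum_{j=1}^T F\Big(\sum_{i\in P_j}z_i\Big) \tag{1}$$
over partitions of $\{1,\dots,n\}$ into exactly $T$ nonempty blocks. In second-order boosting, for instance, $x$ and $y$ are the first and second derivatives of the loss. The gain of a leaf is proportional to $x^2/y$, or to $x^2/(y+\lambda)$ under a quadratic penalty.

**Definition 3.** A partition of a list is *ordered* if its blocks are intervals of the list. A priority is *exact for $F$ at $(n,T)$* if (1) has an ordered maximizer for every list $z_1\preceq\dots\preceq z_n$.

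Theorem 1 of the source manuscript [S] states that the standard priority is exact for $x^\gamma/y$ if and only if $\gamma=2$. Our first theorem replaces this one-parameter family by all scores.

**Theorem 1.** *Let $F$ be a score. Fix a standard priority and one pair $2\le T<n$. The priority is exact at $(n,T)$ if and only if*
$$F(x,y)=c+y\,\varphi(x/y) \tag{2}$$
*for a constant $c$ and a convex function $\varphi$ on $I$.*

A score that is not of the form (2) may still have a nonstandard exact priority. To describe when this happens, call a ray *bent* if $F$ is not affine on it. The union of the bent rays is open, and its components are the *bent sectors*.

**Definition 4.** Let $S$ be a bent sector of a convex score $F$. Below, $L,\ell,\ell_1,\ell_2$ denote linear forms.

- $S$ is a *ridge* if $S=C\cap\{\ell>0\}$ and $F=L+h\circ\ell$ on $S$, with $h$ convex on $(0,\infty)$.
- $S$ is a *tent* if $S=C\cap\{L>\max(\ell_1,\ell_2)\}$, the form $\ell_1-\ell_2$ changes sign on $S$, and $F=c+\max(\ell_1,\ell_2,L-\kappa)$ on $S$ for constants $c$ and $\kappa>0$.

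The ray $\ell_1=\ell_2$ is the *crease* of the tent. It divides the tent into two open *halves*, and we number the forms so that $\ell_1>\ell_2$ on the left half, the one with smaller ratios. A *cell* is a ridge or a half of a tent.

When every bent sector is a ridge or a tent, a *canonical priority* is defined as follows. For this purpose only, count each crease as part of its left half. Records that do not share a cell are sorted by ratio. A ridge is sorted by $\ell$, in either direction. The left half of a tent is sorted by increasing $L-\ell_1$, and the right half by decreasing $L-\ell_2$. Remaining ties are broken arbitrarily.

**Theorem 2.** *Let $F$ be a convex score, and consider the following conditions.*

*(i) Every bent sector is a ridge or a tent.*

*(ii) Whenever $F$ is differentiable at $u$ and $v$, and $d=\nabla F(u)-\nabla F(v)$ satisfies $d\cdot u>0>d\cdot v$, the line $d^\perp$ meets no half of a tent.*

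*If some priority is exact at even one pair $2\le T<n$, then (i) holds. Moreover, the following are equivalent.*

*(a) Some priority is exact at every pair $2\le T<n$.*

*(b) Some priority is exact at $(5,2)$.*

*(c) Conditions (i) and (ii) hold.*

*Under (c), every canonical priority is exact at every pair.*

**Corollary 1.** *Let $F$ be convex and differentiable, and fix $2\le T<n$. Some priority is exact at $(n,T)$ if and only if either $F=L+h\circ\ell$, with $L,\ell$ linear, $\ell>0$ on $C$ and $h$ convex, or*
$$F(x,y)=c+y\,\varphi(x/y)+h_-(ay-x)+h_+(x-by). \tag{3}$$
*In (3), $a\le b$ lie in $I$, the functions $\varphi,h_\pm$ are convex, and $h_\pm$ vanish on $(-\infty,0]$. Further, $\varphi$ is affine to the left of $a$ unless $h_-=0$, and to the right of $b$ unless $h_+=0$. In both cases a single priority is exact at every pair.*

**Corollary 2.** *Fix $2\le T<n$. On the positive quadrant, the score $x^\alpha/y^\beta$ with $\alpha,\beta>0$ has an exact priority at $(n,T)$ if and only if $\alpha=\beta+1$. For $\lambda>0$, the score $x^2/(y+\lambda)$ has none, on any $C$.*

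An exact priority reduces (1) to $\binom{n-1}{T-1}$ candidates, which the usual dynamic program searches in $O(n^2T)$ steps. Corollary 2 shows that the failure found in [S] for $\gamma\ne2$ cannot be repaired by changing the priority function.

Sufficient conditions for ordered maximizers have a long history. The score $x^2/y$ goes back to Fisher [F], and scores of the form (2) correspond to the concave impurities of Burshtein et al. [BDKN]. Chakravarty, Orlin and Rothblum [COR] showed that the ratio order works for convex scores when empty blocks are allowed, so the requirement of exactly $T$ blocks matters here. Hwang and Rothblum [HR] gave sufficient conditions of Schur-convexity type.

The closest work is that of Pehlivanian and Neill [PN]. They prove exactness of the standard priority for convex subadditive scores, and study $x^\alpha/y^\beta$ under that priority. A convex subadditive score that vanishes at the origin has the form (2), so the sufficiency in Theorem 1 is known. The contributions here are the necessity in Theorem 1, which assumes neither convexity nor a limit at the origin, and the classification over all priorities. For a different criterion, the mean absolute error, Yu et al. [Y] showed that unsupervised numerical encodings do not suffice for optimal splits.

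Two ideas in the proofs are borrowed. Reassigning records according to supporting linear functions is classical (see [BDKN]). The four-point obstruction in Lemma 3 is the one used by Ballester and Haeringer [BH] for single-peaked preferences. The four lemmas are proved in the Appendix.

**Proof of Theorem 1.** For sufficiency, a score (2) is convex and has no bent rays. Its canonical priorities are the standard ones, so Theorem 2 applies. The proof of Theorem 2 does not use Theorem 1.

For necessity, any list with nondecreasing ratios is a limit of lists with strictly increasing ratios. Since $F$ is continuous and there are finitely many partitions, every such list of length $n$ has an ordered maximizer.

Fix $e\in C$ and put $g(t)=F(te)$. Then every list of $n$ positive numbers, *in any order*, has an ordered maximizer for the score $g$. Let $\mu=\limsup_{t\downarrow0}g(t)\in[-\infty,\infty]$.

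<u>Claim 1.</u> $\mu\le g(a)+g(b)-g(a+b)$ for all $a,b>0$.

<u>Proof.</u> Use the list $(a,\varepsilon,\dots,\varepsilon,b)$. Every ordered partition separates $a$ from $b$. Compare these with a partition having $T-1$ singletons $\varepsilon$. As $\varepsilon\to0$, we get
$$g(a+b)+(T-1)g(\varepsilon)\le g(a)+g(b)+(T-2)\max_{1\le k\le n}g(k\varepsilon)+o(1).$$
If $\mu$ is finite, let $\varepsilon\to0$ with $g(\varepsilon)\to\mu$. If $\mu=+\infty$, let $\varepsilon$ maximize $g$ on $[\delta,1]$ and let $\delta\to0$. Then $\varepsilon\to0$, $g(\varepsilon)\to\infty$, and the displayed maximum is eventually $g(\varepsilon)$, a contradiction. If $\mu=-\infty$, there is nothing to prove. ■

<u>Claim 2.</u> Every list of $T+1$ positive numbers has an ordered maximizer with $T$ blocks.

<u>Proof.</u> Let $V$ be its optimal value and $V'$ its best ordered value. Append $n-T-1$ copies of $\varepsilon$. The longer list has optimal value at least $V-o(1)$.

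Consider an ordered partition of the longer list in which $k$ blocks contain only appended entries. It induces an ordered partition of the original list into $T-k$ blocks. The upper limit of its value is at most the value of the induced partition plus $k\mu$, where $k\mu$ means $0$ if $k=0$. By Claim 1, each additional cut in the induced partition adds at least $\mu$. Making $k$ cuts shows that the upper limit is at most $V'$. Hence $V\le V'$. ■

<u>Claim 3.</u> The function $g$ is affine.

<u>Proof.</u> Put $m(a,b)=g(a+b)-g(a)-g(b)$. A partition of $T+1$ entries into $T$ blocks merges one pair. Claim 2 for the list $(a,b,c,b,c,\dots)$ therefore gives
$$m(a,c)\le\max\{m(a,b),m(b,c)\}.$$
Fix $s>0$ and let $f(t)=g(t)+g(s-t)$ on $(0,s)$. Taking $b=s-a-c$ and adding $g(a)+g(b)+g(c)$, we obtain
$$f(a+c)\le\max\{f(a),f(c)\}\qquad(a+c<s).$$
Since $f(t)=f(s-t)$, this also holds for $a+c>s$, with addition modulo $s$.

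If $a/s$ is irrational, induction gives $f(ka\bmod s)\le f(a)$ for all $k\ge1$. These multiples are dense, so $f(a)=\sup f$. Such $a$ are themselves dense, so $f$ is constant. Thus $g(t)+g(s-t)=2g(s/2)$ whenever $0<t<s$, and the continuous function $g$ is affine. ■

It follows that $F(z)=N(z)+\psi(r(z))$, where $N(z)=F(2z)-F(z)$ is positively homogeneous and both $N$ and $\psi$ are continuous. Take $r(u)\le r(e)\le r(w)$, and repeat the comparison of Claim 1 for $(u,\varepsilon e,\dots,\varepsilon e,w)$. In the limit,
$$F(u+w)+\psi(r(e))\le F(u)+F(w).$$
Replace $u,w$ by $tu,tw$. Letting $t\to\infty$ shows that $N$ is subadditive, hence convex. Letting $t\to0$ with $r(e)=r(u)$ gives $\psi(r(u+w))\le\psi(r(w))$. Shrinking $w$ along its ray then gives $\psi(r(u))\le\psi(r(w))$. The choice $r(e)=r(w)$ gives the reverse inequality in the same way. So $\psi$ is constant, and (2) holds with $\varphi(r)=N(r,1)$. □

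**Proof of Theorem 2.** We begin with sufficiency. Assume (i) and (ii), and take a list sorted by the canonical rule, with ties listed in any way.

We may assume that no record lies on a crease. Indeed, such a record can be moved slightly into the left half along its level line of $L-\ell_1$. The list stays sorted, and the existence of an ordered maximizer passes to limits.

If $C$ is itself a bent sector, Lemma 2 finishes the proof. Otherwise some ray is not bent, and Lemma 1 applies. Subtract the constant $c$ of that lemma from $F$, and let $N$ be as defined there.

Take a maximizer with block sums $s_1,\dots,s_T$. For each $j$, choose a subgradient $p_j\in\partial F(s_j)$ that is a limit of gradients at points tending to $s_j$.

*Case 1: some record $z$ in block $i$ has $p_j\cdot z>p_i\cdot z$ for some $j$.*

Block $i$ must be a singleton, since otherwise moving $z$ to block $j$ gains at least $(p_j-p_i)\cdot z>0$. By Lemma 1(a),
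$$p_j\cdot z>p_i\cdot z\ge F(z)\ge N(z).$$
By Lemma 1(b), $z$ and $s_j$ lie in one bent sector $S$. If block $j$ contained a record $z'\notin S$, then $p_j\cdot z'\le N(z')\le F(z')$. Exchanging $z$ and $z'$ would gain at least
$$\big(p_j\cdot z-F(z)\big)+\big(F(z')-p_j\cdot z'\big)>0.$$
So all records of block $j$ lie in $S$.

Merging blocks $i$ and $j$ gains at least $p_j\cdot z-F(z)>0$. Hence no other block can be split in two without loss.

On the other hand, a block with two or more records can be split without loss unless it lies within one bent sector. To see this, take a record of least ratio in the block. If its ray is not bent, split it off alone. Otherwise split off all records of the block in its bent sector. The two resulting sums do not share a bent sector, so Lemma 1(c) applies.

Thus every block is a singleton or lies within one bent sector. The records in each bent sector form both an interval of the list and a union of blocks. Applying Lemma 2 in each sector, with its present number of blocks, gives an ordered maximizer.

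*Case 2: every record $z$ lies in a block $i$ for which $p_i\cdot z=\max_jp_j\cdot z$.*

<u>Claim 4.</u> If $d=p_i-p_j\ne0$, then $d^\perp$ meets no cell.

<u>Proof.</u> Summing over the blocks gives $d\cdot s_i\ge0\ge d\cdot s_j$. Suppose that $d^\perp$ meets a cell $Z$ of a bent sector $S$.

Suppose first that $s_i\in Z$. If also $s_j\in S$, then $d$ is a multiple of $\ell$ for a ridge, or of one of $\ell_1-\ell_2$, $L-\ell_1$, $L-\ell_2$ for a tent. None of these vanishes anywhere on $Z$. If $s_j\notin S$, then $p_j\le N$ on $Z$ by Lemma 1(b), while $p_i\ge N$ on $Z$ by the formulas of Definition 4. So $d\ge0$ on the open set $Z$, and again $d$ cannot vanish there.

Therefore $s_i\notin Z$, and likewise $s_j\notin Z$. Since $d^\perp\cap C$ is a single ray of $Z$, we get $d\cdot s_i>0>d\cdot s_j$, and $Z$ lies between the rays of $s_i$ and $s_j$. The ratios in a ridge extend to an end of $I$, so $Z$ is a half of a tent. The strict inequalities, and the fact that $d^\perp$ meets $Z$, persist for the points and gradients approximating $s_i,s_j,p_i,p_j$. This contradicts (ii). ■

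Number the blocks so that the first coordinates of the $p_j$ are nondecreasing, and keep these vectors fixed. Suppose $z$ immediately precedes $z'$ in the list, with $z$ in block $i$ and $z'$ in block $j<i$. For $d=p_i-p_j$ we have $d\cdot z\ge0\ge d\cdot z'$.

If $r(z)\le r(z')$, both products vanish, because $d\cdot(r,1)$ is nondecreasing in $r$. If $r(z)>r(z')$, the two records share a cell, and Claim 4 forces $d=0$. In either event, exchanging their blocks preserves the block sizes and the hypothesis of Case 2.

Finitely many such exchanges give an ordered partition, with sums $s_j'$ satisfying
$$\sum_jF(s'_j)\ge\sum_jF(s_j)+\sum_jp_j\cdot(s_j'-s_j)=\sum_jF(s_j).$$
This proves that canonical priorities are exact under (c). In particular (c) implies (a), which implies (b).

We turn to necessity. Let $\prec$ be exact at one pair $(n,T)$, and let $S$ be a bent sector. Put
$$\Omega=\{v\in S: F\text{ is not affine on the segment }(0,v]\}.$$
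This set is open and meets each ray of $S$ in a half-line $\{te:t>\tau\}$, where $\tau\ge0$ depends on $e$. Hence $\Omega$ is connected. Call $v\in\Omega$ *active* if $F$ is not affine on any neighborhood of $v$.

*Case 1: there is an active point.*

<u>Claim 5.</u> Let $v$ be active. There is a unique line $\Lambda$ containing all subgradients at points near $v$. It contains all subgradients near every point of $\Omega$ on the ray of $v$. It also contains the subgradients at every point of this ray, with at most one exceptional point.

<u>Proof.</u> Let $v'\in\Omega$ lie on the ray of $v$. By Lemma 4, both $(u,v)$ and $(u,v')$ are decisive, in the sense of the Appendix, for every sufficiently small $u$ on that ray. Decisiveness is an open condition. So there are balls $U,V,V'$ about $u,v,v'$ such that every pair in $U\times(V\cup V')$ is decisive.

Since $v$ is active, $F$ has two distinct gradients in $V$. Let $\Lambda$ be the line through them. Lemma 3 puts every gradient on $U$ in $\Lambda$. Fix one such gradient. It differs from at least one of the original two, so Lemma 3 also puts every gradient on $V\cup V'$ in $\Lambda$. The same then holds for all subgradients on the three balls.

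Every neighborhood of $v$ has two distinct gradients, so $\Lambda$ is unique and independent of $u$ and $v'$. Finally, the subdifferential is constant along the initial segment $\{te:0<t<\tau\}$, because $F$ is affine there. If this segment is nonempty, we may take $u$ in it. Only the point $\tau e$ is left out. ■

Write $\Lambda=L+\mathbf R\ell$. The ray of $v$ is bent, so $\ell(v)\ne0$, and we choose the sign so that $\ell(v)>0$. Near $v$ we have $F=L+h\circ\ell$, with $h$ not affine near $\ell(v)$. All nearby points of the level line $\ell=\ell(v)$ are therefore active, with the same line $\Lambda$. These points meet all nearby rays.

Thus the union of the rays containing active points is open, and $\Lambda$ is locally constant on it. Let $S'$ be its component containing $v$. Then $\ell>0$ on $S'$, and by Claim 5, $\nabla F\in\Lambda$ almost everywhere on $S'$. Since $F$ is locally Lipschitz and $S'$ is convex,
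$$F=L+h\circ\ell\quad\text{on }S',$$
where $h$ is convex on $(0,\infty)$. This $h$ is affine neither on $(0,\ell(v)]$ nor near $\ell(v)$.

Let $e\in C$ be a boundary point of $S'$. If $\ell(e)>0$, the formula extends to the ray of $e$ by continuity. That ray is then bent, so it lies in $S$, and its point with $\ell=\ell(v)$ is active. This is impossible on the boundary of the component $S'$.

So $\ell(e)=0$. Then $F(te)=tL(e)+h(0+)$, and the ray of $e$ is not bent. It follows that $S=S'=C\cap\{\ell>0\}$, so $S$ is a ridge.

*Case 2: there is no active point.*

Now $F$ is affine on the connected set $\Omega$. Every ray of $S$ has $\tau>0$, since it is bent. Lemma 1 applies, and we again normalize $c=0$. On each ray of $S$, the convex function $F$ equals $N$ up to $\tau$ and equals one fixed affine function afterwards. Hence
$$F=\max(N,L-\kappa)=L-\min(\kappa,D)\quad\text{on }S, \tag{4}$$
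where $L$ is linear, $\kappa>0$, and $D=L-N$ is positive and superadditive on $S$.

A boundary ray of $S$ in $C$ is not bent, so (4) and continuity give $D\le0$ there. Since $D$ is concave, $S=C\cap\{D>0\}$.

Call two rays *interlaced* if, for every $k$, there are chains $z_1\prec\dots\prec z_k$ that alternate between the two rays and lie arbitrarily near the origin.

<u>Claim 6.</u> In a sector satisfying (4), among any three rays some two are interlaced. Moreover, $N$ is linear on the cone spanned by any two interlaced rays.

<u>Proof.</u> Within $S$, problem (1) minimizes the total cost, where a block with sum $s$ costs $\min(\kappa,D(s))$. Fix $w\in S$ with $D(w)\ge\kappa$. Let $z,z'\in S$ satisfy $D(z')<D(z)<\kappa$, and take the data consisting of $z$, of $T-1$ copies of $z'$, and of $n-T$ copies of $w$.

In any partition, a block containing $w$ costs $\kappa$. Each of the other $T-1$ blocks costs at least $D(z')$, with equality only for a singleton $z'$. So the unique optimum isolates the copies of $z'$, and $z'$ cannot lie between $z$ and $w$ in the priority. In other words, among records with $D<\kappa$ on one side of $w$, smaller values of $D$ lie farther from $w$.

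Each ray contains a sequence that tends to $0$ and stays on one side of $w$. Two of any three rays share that side. Choosing points from them alternately, with $D$ strictly decreasing, shows that they are interlaced.

Now take an alternating chain of $n$ records on two interlaced rays, so small that $F=N$ at all block sums. If $N$ is not linear between the rays, then $N(u+u')<N(u)+N(u')$ for all $u$ on one ray and $u'$ on the other. Every ordered partition has a block meeting both rays, since $T<n$, so its value is less than $\sum_iN(z_i)$. But since $T\ge2$, some partition has no such block and attains this sum. This contradicts exactness. ■

If $N$ had three distinct gradients on $S$, they would occur on three rays, and $N$ would not be linear between any two of them. Claim 6 excludes this. If $N$ has one gradient on $S$, then $S$ is a ridge with $\ell=D$. If it has two, then $N=\max(\ell_1,\ell_2)$ on $S$, and $S$ is a tent. This proves (i).

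It remains to derive (ii) from exactness at $(5,2)$. Suppose $u,v,d$ violate (ii), with $d^\perp$ meeting a half $Z$ of a tent. Since a tent exists, Lemma 1 applies, and we normalize $c=0$.

The points $u,v$ do not share a bent sector. In a ridge, $d$ could not change sign between them, and in a tent it could do so only at the crease. Lemma 1(c) therefore gives
$$F(u+v)<F(u)+F(v). \tag{5}$$

Choose two rays of $Z$ on opposite sides of $d^\perp$, and a third ray in the other half of the tent. By Claim 6, the first two are interlaced. Take a small chain $z_1\prec z_2\prec z_3$ alternating between them, and partition $u,v,z_1,z_2,z_3$ into two blocks.

By (5), every maximizer separates $u$ from $v$ once the $z_i$ are small enough. As the $z_i$ tend to $0$, the subgradients at the two block sums tend to $\nabla F(u)$ and $\nabla F(v)$. The $z_i$ lie on two fixed rays on which $d$ does not vanish. So eventually $z_i$ must be with $u$ if $d\cdot z_i>0$, and with $v$ if $d\cdot z_i<0$, since otherwise moving it would be a strict improvement.

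Thus $z_1$ and $z_3$ share a block that omits $z_2$, and no maximizer is ordered. This contradiction shows that (b) implies (c). □

**Proof of Corollary 1.** Both stated forms are convex, and all their bent sectors are ridges. Theorem 2 gives sufficiency.

Conversely, a differentiable score has no tents, so by Theorem 2 all its bent sectors are ridges. If one of them is $C$, we have the first form. Otherwise there is at most one ridge $C\cap\{x<ay\}$ and at most one ridge $C\cap\{x>by\}$, with $a\le b$ in $I$. If either is absent, take $a=b$ and let the corresponding $h_\pm$ vanish.

Outside the ridges, $F=c+N$ by Lemma 1. On a ridge, $N=L+h'(0+)\ell$ is linear, and
$$F-c-N=h(\ell)-c-h'(0+)\ell .$$
This function of $\ell$ remains convex when extended by zero to $\ell\le0$. This gives (3). □

**Proof of Corollary 2.** If $\alpha=\beta+1$, the score is $y(x/y)^\alpha$ and Theorem 1 applies. Suppose $k=\alpha-\beta\ne1$. The Hessian determinant is
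$$\alpha\beta(\alpha-\beta-1)\,x^{2\alpha-2}y^{-2\beta-2}\ne0,$$
so $\nabla F$ is an open map. Decisiveness is an open condition, so by Lemma 3 a single decisive pair rules out every priority. We produce one in each case, using $T$ copies of $u$ and $n-T$ copies of $w$.

*Case 1: $k>1$ or $k<0$.* The score is strictly convex on rays, and Lemma 4 applies.

*Case 2: $k=0$.* Here $F=r^\alpha$. Take $r(w)<r(u)$, and make $w$ large along its ray. Blocks containing $w$ have scores tending to $r(w)^\alpha$, and all other blocks score $r(u)^\alpha$. So a maximizer puts all copies of $w$ in one block. That block can contain at most one copy of $u$, and it scores strictly more when it does.

*Case 3: $0<k<1$.* Fix $u$. Since $F_{yy}>0$, there is $e\in C$ such that $t\mapsto F(u+te)$ is strictly convex near $0$. Let $w=\delta e$. As $\delta\to0$, the value of a partition with $m_j$ copies of $u$ in block $j$ tends to $F(u)\sum_jm_j^k$. This is largest exactly when every $m_j=1$. Among those partitions, strict convexity forces all copies of $w$ into one block.

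Finally, $x^2/(y+\lambda)$ is convex and differentiable, and every ray with $x\ne0$ is bent. Its gradient is $(2s,-s^2)$ with $s=x/(y+\lambda)$, which is not confined to a line on any open set. So its bent sectors are neither ridges nor tents, and Theorem 2 applies. □

The family (3) contains scores for which a nonstandard priority is needed. If both $h_\pm$ are nonlinear on $(0,\infty)$, a canonical priority function is
$$G(x,y)=\begin{cases}a+(x-ay),&x<ay,\\ x/y,&ay\le x\le by,\\ b+(x-by),&x>by.\end{cases}$$
For example, take $F=\max(|x|-y,0)^2$, so that $a=-1$ and $b=1$. With $T=2$, the following three records give these values.

| record | $x/y$ | $G$ | value when this record is isolated |
|---|---|---|---|
| $(6,3)$ | 2 | 4 | 45 |
| $(3,1)$ | 3 | 3 | **53** |
| $(5,1)$ | 5 | 5 | 41 |

The unique maximizer is ordered for $G$ but not for the ratio.

Tents do occur, and condition (ii) does not follow from (i). On the half-plane, $\max(|x|,y-1)$ has the single tent $|x|<y$ and satisfies both conditions. The score $\max(|x|,y-1,2x-2y)$ has the same tent and no other bent sector. However, $u=(3,1)$ and $v=(-2,1)$ give $d=(3,-2)$, whose line $x/y=2/3$ passes through the right half.

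We do not classify general nonconvex scores under nonstandard priorities, and further examples exist there. For $F=\sqrt y$ and $n=T+1$, it is optimal to merge the two records with smallest $y$, so sorting by $y$ is exact at that pair.

## A Appendix

We use the following standard facts about a finite convex function on an open convex set [R, §§10, 23–25]. It is locally Lipschitz and differentiable almost everywhere. Its subdifferential at a point is the convex hull of the limits of nearby gradients. Subgradients converge to the gradient as their base points approach a point of differentiability. We also use Karamata's inequality: if one vector majorizes another, the sum of a convex function over its entries is at least as large.

**Lemma 1.** *Let $F$ be convex on $C$ and affine on some segment $(0,z_0]$. Then $c=\lim_{t\downarrow0}F(tz)$ is finite and independent of $z$, and*
$$N(z)=\lim_{t\downarrow0}\frac{F(tz)-c}{t}$$
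*is finite, convex and positively homogeneous. If $c=0$, the following hold.*

*(a) For $p\in\partial F(u)$, we have $p\cdot u\ge F(u)\ge N(u)$.*

*(b) For $p\in\partial F(u)$, we have $p\cdot z\le N(z)$ unless $u$ and $z$ share a bent sector.*

*(c) If $u,v$ do not share a bent sector, then $F(u+v)\le F(u)+F(v)$. The inequality is strict if $F$ is differentiable at both points and $\nabla F(u)-\nabla F(v)$ is orthogonal to neither.*

*Proof.* By [R, Theorem 7.5], every radial limit equals the value at $0$ of the closure of $F$. The limit along $z_0$ is finite. The difference quotients are convex in $z$ and decrease as $t\downarrow0$. So $N$ is convex, positively homogeneous, and at most $F-c$. It is finite at $z_0$ and $C$ is open, so it is nowhere $-\infty$.

For (a), let $t\to0$ in the subgradient inequality
$$F(tz)\ge F(u)+p\cdot(tz-u). \tag{6}$$

For (b), suppose first that the ray of $z$ is not bent. Then $F(tz)=tN(z)$, and we let $t\to\infty$ in (6). Next suppose that the ray of $u$ is not bent. The previous case and (a) give $p\cdot u=F(u)$, so (6) reads $F(tz)\ge t\,p\cdot z$, and we divide by $t$ and let $t\to0$. Finally, if $u,z$ lie in different bent sectors, some point $w$ strictly between them lies on a ray that is not bent. The concave function $p-N$ is nonnegative at $u$ and nonpositive at $w$, so it is nonpositive at $z$.

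For (c), one of the two points, say $v$, does not share a bent sector with $u+v$. For $m\in\partial F(u+v)$,
$$F(u+v)\le F(u)+m\cdot v\le F(u)+N(v)\le F(u)+F(v).$$
Suppose equality holds throughout, and $F$ is differentiable at $u$ and $v$. The first equality makes $m$ a subgradient at $u$, so $m=\nabla F(u)$. The last makes $F$ linear on $(0,v]$, so $\nabla F(v)\cdot v=F(v)=m\cdot v$. Hence $\nabla F(u)-\nabla F(v)$ is orthogonal to $v$. □

**Lemma 2.** *Let $z_1,\dots,z_m$ be a canonically sorted list in one ridge or tent, with no record on a crease. For each $1\le k\le m$, there is an ordered maximizer with $k$ blocks.*

*Proof.* Assume $k\ge2$. In a ridge, $L$ contributes the same amount to every partition. Reverse the list if necessary, so that the positive numbers $a_i=\ell(z_i)$ are nondecreasing. Any $j<k$ blocks have $\ell$-sums totalling at least $a_1+\dots+a_j$. So
$$(a_1,\dots,a_{k-1},\,a_k+\dots+a_m)$$
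majorizes the vector of $\ell$-sums of every partition, and Karamata's inequality applies.

In a tent, put $D=L-\max(\ell_1,\ell_2)$, which is positive and superadditive there. We must minimize the sum of the costs $\min(\kappa,D(s))$ over the block sums $s$. Take an optimal partition.

If one of its blocks costs $\kappa$, its total cost is at least $\kappa$ plus the $k-1$ smallest values of $\min(\kappa,D(z_i))$. Along the list, $D$ is first nondecreasing and then nonincreasing. So records with these smallest values can be removed one at a time from the ends. Making them singletons gives an ordered partition of no greater cost.

Otherwise the total cost is at least $\sum_iD(z_i)$, by superadditivity. Since $k\ge2$, some ordered partition has no block meeting both halves. Its cost is at most this sum. □

For the last two lemmas, fix a score $F$ and a pair $2\le T<n$. Given $u\in C$ and $v-u\in C$, form the data consisting of $T$ copies of $u$ and $n-T$ copies of $w=(v-u)/(n-T)$. Call $(u,v)$ *decisive* if every maximizer has $T-1$ of the first $T$ records as singletons. The remaining block then has sum $v$.

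All partitions of this form have the same value. Decisiveness is therefore a finite set of strict inequalities, and is an open condition. It also forces $w\ne u$.

**Lemma 3.** *Suppose some priority is exact at $(n,T)$. If $(u,v_1)$ and $(u,v_2)$ are decisive and $F$ is differentiable at $u,v_1,v_2$, then the three gradients lie on a line.*

*Proof.* For $k=1,2$, let $w_k=(v_k-u)/(n-T)$ and
$$f_k(z)=F(z+v_k-u)-F(z).$$
Take $z,z'$ near $u$, and consider the data consisting of $z$, of $T-1$ copies of $z'$, and of $n-T$ copies of $w_k$. By continuity, every maximizer joins exactly one of the first $T$ records to all the copies of $w_k$, and isolates the others. The record joined must maximize $f_k$. So if $f_k(z)>f_k(z')$, exactness implies that $z'$ does not lie between $z$ and $w_k$ in the priority.

If $z\prec z'\prec z''$ are near $u$, then $z'$ lies between $w_k$ and one of $z,z''$. Consequently
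$$f_k(z')\ge\min\{f_k(z),f_k(z'')\},\qquad k=1,2. \tag{7}$$

Suppose the gradients are not collinear. Then $\nabla f_1(u)$ and $\nabla f_2(u)$ are linearly independent. So there are points $a,b,e$ near $u$ at which $(f_1-f_1(u),\,f_2-f_2(u))$ has signs $(+,-)$, $(-,+)$ and $(+,+)$, respectively.

By (7), neither $a$ nor $b$ is the middle element of $\{a,u,b\}$ in the priority. So $u$ lies between $a$ and $b$. Then $u$ also lies between $e$ and $a$, or between $e$ and $b$. The first violates (7) for $f_1$, and the second violates it for $f_2$. □

**Lemma 4.** *If $g(t)=F(tv)$ is convex on $(0,\infty)$ and not affine on $(0,1]$, then $(\varepsilon v,v)$ is decisive for all sufficiently small $\varepsilon>0$.*

*Proof.* Take $\varepsilon$ so small that $(1-\varepsilon)/(n-T)\ge2\varepsilon$ and $g$ is not affine on $[\varepsilon,1]$. Measured in units of $v$, every block sum is at least $\varepsilon$, and the total is $1+(T-1)\varepsilon$.

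A partition not of the required form has two block sums that are at least $2\varepsilon$. Its vector of sums is therefore majorized by $(\varepsilon,\dots,\varepsilon,2\varepsilon,1-\varepsilon)$. Its value is at most
$$(T-2)g(\varepsilon)+g(2\varepsilon)+g(1-\varepsilon)<(T-1)g(\varepsilon)+g(1),$$
because $g$ lies strictly below its chord on $(\varepsilon,1)$. The right side is the value of a partition of the required form. □
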